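# The Largest Bond Governs the Linearization of Orlicz–Wasserstein Distances on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Sobolev transport (GST) is a cheap substitute for the Orlicz–Wasserstein distance (OW) on a graph: measures become vectors, and vectors are compared by a norm. We ask when any scheme of this form can approximate OW. For costs that grow like $t^p$ with $p>2$, or faster, the answer depends on the size $b$ of the largest bond (minimal edge cut).

On an $n$-node tree, we construct one feature map under which every OW becomes a GST, up to a factor $O(\log n)$. On any graph, OW between $s$-point measures embeds in dimension $sn^{4b}$ with distortion $O(\log s)$, and with distortion $O(p)$ for $W_p$. Conversely, a bond of size $b$ can force distortion of order $b^{1/2-1/p}/\sqrt{\log k}$ in every $k$-dimensional normed space, and of order $b^{1/2-1/p}$ in $L^p$. This gives a dichotomy for graph classes and a polynomial lower bound for point clouds in the plane.

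## 1. Introduction

Optimal transport has two widely used closed forms. On the line, every convex cost is computed from quantile functions. On a tree, $W_1$ is the $L^1$ distance between subtree masses (Evans & Matsen, 2012; Le et al., 2019). Both turn each measure into a vector once, so that millions of pairs can then be compared cheaply.

Sobolev transport (Le et al., 2022) and GST (Le, Nguyen & Fukumizu, 2024) extend the second formula to graphs and to Orlicz geometry. GST is offered as an efficient variant of OW (Sturm, 2011; Guha et al., 2023). Its authors prove that the two agree when the graph is a tree and the cost is linear.

For superlinear costs they are not even comparable. Moving mass $\varepsilon$ across a unit edge has OW distance $1/\Phi^{-1}(1/\varepsilon)$, whereas GST is proportional to $\varepsilon$. The meaningful question therefore allows nonlinear features:

> On which graphs is there a map $F$ into a normed space of moderate size with $\|F\mu-F\nu\|\approx W_\Phi(\mu,\nu)$?

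For $W_1$, logarithmic distortion is possible on every graph (Charikar, 2002; Indyk & Thaper, 2003) and is necessary on grids (Gartland et al., 2026). Kloeckner (2015) gives a closed form for $W_p$ on ultrametric spaces. For $p>1$, Andoni, Naor and Neiman (2018) show that $W_p$ over $\mathbb R^3$ contains snowflakes of all finite metrics, which yields polylogarithmic lower bounds. For $p>2$, Hilbert targets are ruled out by copies of $\ell_p$ (Wagner, 2021), but this says nothing about the natural target $L^p$. Recent related work includes sliced OW (Tran & Nguyen, 2026) and Hölder embeddings (Letrouit & Mérigot, 2026).

We know of no earlier polynomial lower bound for embedding $W_p$ into $L^p$, and of no earlier structural description of the graphs on which OW can be linearized.

**Contribution.** We prove three results.

- On trees, OW is a GST between transformed measures. The loss is $O((\log n)^{1/p})$ for $W_p$ and $O(\log\log n)$ for the exponential costs used with GST.
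- On every graph, quantiles taken across bonds linearize OW in dimension $sn^{4b}$.
- For costs growing like $t^p$ with $p>2$, or faster, a large bond obstructs every feature map. With the previous result, this separates easy from hard graph classes.

**Organization.** Notation is fixed in §2. Trees are treated in §3 and general graphs in §4. In §5 we specialize to the usual costs, and §6 lists what remains open. Proofs are in Appendix A.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants.

### 2.1. Graphs and bonds

Let $G$ be a connected graph with node set $V$, $|V|=n\ge2$, positive edge lengths $w_e$, shortest-path metric $d$ and root $z_0$. Parallel edges are allowed. We write $\mathcal P_s(V)$ for the probability measures on $V$ with masses in $\frac1s\mathbb Z$, where $s\ge2$.

A nonempty set $K\subset V\setminus\{z_0\}$ is a *bond side* if $K$ and $V\setminus K$ both induce connected subgraphs. The edges between them form a *bond*. Let $\partial K$ be the set of nodes outside $K$ that are adjacent to $K$, and let $b(G)$ be the largest size of a bond. Trees have $b=1$, and cacti have $b\le2$.

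A tree $\mathbb T$ is regarded as a continuum with length measure $dv$. The depth of $v$ is $d(z_0,v)$. We put
$$\Lambda(v)=\{x: v\in[z_0,x]\},\qquad \Lambda_r(v)=\{x\in\Lambda(v): d(v,x)\ge r\}.$$

### 2.2. Orlicz–Wasserstein and generalized Sobolev transport

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Phi(0)=0$. We normalize $\Phi(1)=1$ by rescaling the argument. The Luxemburg norm is $\|h\|_\Phi=\inf\{\theta>0:\int\Phi(|h|/\theta)\le1\}$. With $\pi$ ranging over couplings of $\mu$ and $\nu$,
$$T_\Phi(\mu,\nu)=\min_\pi\int\Phi(d)\,d\pi,\qquad W_\Phi(\mu,\nu)=\inf\{\theta>0:T_{\Phi(\cdot/\theta)}(\mu,\nu)\le1\}.$$
Then $W_\Phi$ is a metric, and it equals $W_p$ when $\Phi(t)=t^p$.

On a tree with a weight measure $\omega$, GST is
$$\mathcal{GS}_\Phi(\mu,\nu)=\inf_{\lambda>0}\frac1\lambda\Big(1+\int\Phi(\lambda|h|)\,d\omega\Big),\qquad h(x)=\mu(\Lambda(x))-\nu(\Lambda(x))$$
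(Le, Nguyen & Fukumizu, 2024, Theorem 3.3). It lies between $\|h\|_\Phi$ and $2\|h\|_\Phi$.

A map $F$ into a normed space has *distortion* at most $D$ if, after rescaling, $W_\Phi(\mu,\nu)\le\|F\mu-F\nu\|\le D\,W_\Phi(\mu,\nu)$ for all $\mu,\nu$.

### 2.3. Quantiles and deficiencies

For a bounded function $f\ge0$, define
$$Q_f\mu(\alpha)=\sup\{a:\mu(f\ge a)\ge\alpha\}\quad(0<\alpha\le1),\qquad \Delta_f=Q_f\mu-Q_f\nu .$$
For sets $A\subset B$, the *deficiency* is
$$\delta(A,B)=(\mu(A)-\nu(B))_++(\nu(A)-\mu(B))_+ .$$
We use three standard facts.

- **(Q1)** If $\psi$ is convex and nondecreasing, then $\int_0^1\psi(|\Delta_f|)\,d\alpha\le\int\psi(|f(x)-f(y)|)\,d\pi$ for every coupling $\pi$.
- **(Q2)** If $a<a'$, the set of $\alpha$ where one of the two quantiles is at most $a$ and the other is at least $a'$ has measure $\delta(\{f\ge a'\},\{f>a\})$.
- **(Q3)** If $A\subset\bigcup A_i$ and the $B_i$ are disjoint subsets of $B$, then $\delta(A,B)\le\sum\delta(A_i,B_i)$.

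## 3. Orlicz–Wasserstein on a Tree

In this section $\mu$ and $\nu$ are arbitrary probability measures on $\mathbb T$. Write $\Phi(t)=\int_{[0,\infty)}(t-r)_+\,\sigma_\Phi(dr)$, so that $\sigma_\Phi([0,t])$ is the right derivative $\Phi'(t)$. Define
$$\delta_r(v)=\delta(\Lambda_r(v),\Lambda(v)),\qquad H_r=\int_{\mathbb T}\delta_r(v)\,dv,\qquad \mathcal G_\Phi=\int H_r\,\sigma_\Phi(dr).$$

**Theorem 3.1 (Closed form).** *On every tree, $T_{\Phi(\cdot/12)}\le\mathcal G_\Phi\le T_\Phi$.*

The proof is in §A.1. For $\Phi(t)=t$, the quantity $\mathcal G_\Phi$ is the subtree formula for $W_1$. On a path rooted at one end, it is the quantile formula. It is not a norm of a difference of features, so a second step is needed.

**Definition 3.2 (Slices).** For each edge $e$, let $f_e(x)$ be the length of $e\cap[z_0,x]$. For each $r\in2^{\mathbb Z}$, proceed as follows.

1. Call an edge *short* if $w_e<r/(2n)$, *long* if $w_e\ge r$, and *medium* otherwise.
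2. The short edges have total length less than $r/2$. Choose $o_r\in(0,r)$ so that the set $U_r$ of points with depth in $o_r+r\mathbb Z$ avoids all nodes and all short edges.
3. Call $u\in U_r$ *active* if its piece $P_u=\Lambda(u)\setminus\Lambda_r(u)$ meets the interior of a medium edge.
4. Let $\omega_r$ be length measure restricted to the points at distance at least $r/(4n)$ from every node. For active $u$, put $f_{r,u}(x)=\min\{r/2,\omega_r([u,x])\}$ on $\Lambda(u)$, and $f_{r,u}=0$ elsewhere.

The family $\mathcal F$ consists of all the $f_e$ and $f_{r,u}$.

An edge is medium for $O(\log n)$ values of $r$, and for each of them it meets at most two pieces. Hence $|\mathcal F|=O(n\log n)$.

Let $\ell=\log_2(40n)$ and $L=\sum_{f\in\mathcal F}\max f$. Form a star rooted at its center, with one unit leg for each $f\in\mathcal F$, and let $\omega$ be length divided by $\ell$. Each $Q_f\mu$ is nonincreasing and left-continuous. So there is a unique probability measure $\widehat\mu$ on the star that gives mass $Q_f\mu(\alpha)/L$ to the part $[\alpha,1]$ of leg $f$. The map $\mu\mapsto\widehat\mu$ does not depend on $\Phi$.

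Finally, let $\kappa_\Phi(\ell)=\sup\{\|Z\|_\Phi:\mathbb E\Phi(Z)\le\ell\}$, the supremum being over nonnegative random variables. Convexity gives $\kappa_\Phi(\ell)\le\ell$, and $\kappa_\Phi(\ell)=\ell^{1/p}$ for $\Phi(t)=t^p$.

**Theorem 3.3 (OW on a tree is a GST on a star).** *For every $\Phi$ and all $\mu,\nu$,*
$$\tfrac12L\,\mathcal{GS}_\Phi(\widehat\mu,\widehat\nu)\le W_\Phi(\mu,\nu)\le384\,\kappa_\Phi(\ell)\,L\,\mathcal{GS}_\Phi(\widehat\mu,\widehat\nu).$$
*If $\mu$ is supported on nodes, then $\widehat\mu$ has $O(n\log n)$ atoms. It can be computed in $O(n\log n)$ operations after the tree has been preprocessed.*

The proof is in §A.2.

**Remark 3.4 (Computation and kernels).** The univariate minimization that computes GST now approximates OW with a guarantee. In particular, $W_p$ on a tree embeds in $L^p$ with distortion $O((\log n)^{1/p})$. For $p\le2$, the embedded distance $S$ gives positive definite kernels $e^{-tS^p}$, by Schoenberg's theorem.

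## 4. Orlicz–Wasserstein on General Graphs

On a general graph, bond sides take the place of subtrees. The new feature is that a slice may have a different slope at each point of its boundary.

**Definition 4.1 (Bond ramps).** Let $\chi(t)=\min\{1,(2t-1)_+\}$. Given a bond side $K$ and radii $\hat r(y)\in\{0\}\cup2^{\mathbb Z}$ for $y\in\partial K$, the associated *ramp* on $V$ is
$$f(x)=\min_{y\in\partial K}\chi\big(d(x,y)/\hat r(y)\big)\quad(x\in K),\qquad f(x)=0\quad(x\notin K),$$
with the convention $\chi(d/0)=1$. Let $\mathcal D$ be the set of all ramps, and put $F\mu=(Q_f\mu)_{f\in\mathcal D}$.

Let $q_\Phi\in[1,\infty]$ be the least $q$ for which $\Phi(t)/t^q$ is nonincreasing.

**Theorem 4.2 (Small bonds suffice).** *Let $b=b(G)$. On $\mathcal P_s(V)$, the differences $F\mu-F\nu$ span a space of dimension at most $sn^{4b}$. For every $\Phi$ there is a norm on this space for which $F$ has distortion at most $C\min\{q_\Phi,\log s\}$.*

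The proof is in §A.3.

For the converse we allow two kinds of target space $E$. If $E$ is any normed space of dimension $k$, put $q_E=\log(ek)$. If $E=L^q$ with $2\le q<\infty$, put $q_E=q$.

Let $\gamma=\mathbb E\|g\|_\Phi$, where $g$ is a standard Gaussian vector with $b-1$ coordinates, and the norm is taken for the uniform probability on the coordinates. We always have $\sqrt{2/\pi}\le\gamma\le C\sqrt{\log b}$. For $\Phi(t)=t^p$ we have $\gamma\le\sqrt p$.

**Theorem 4.3 (Large bonds obstruct).** *Take any connected graph with a bond of $b\ge2$ edges, and subdivide each of these edges into $\lceil\sqrt b\rceil$ edges. Let $s=4(b-1)$. There are edge lengths such that, for every $\Phi$, every map $(\mathcal P_s(V),W_\Phi)\to E$ has distortion at least*
$$\frac{c\,\sqrt b}{\gamma\,\Phi^{-1}(b)\,\sqrt{q_E}} .$$
*In particular, for $p>2$, embedding $W_p$ into $L^p$ requires distortion at least $c\,b^{1/2-1/p}/p$.*

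The proof is in §§A.4–A.5. The theorem covers every GST between node-supported measures on an auxiliary graph with $k$ edges, whatever the $N$-function and the feature map.

The exponent has a simple meaning. On $\mathcal P_s(V)$ one has $W_2\le W_p\le s^{1/2-1/p}W_2$. So, up to the factor $\sqrt{pq_E}$, every norm loses as much here as the worst-case loss from replacing $W_p$ by $W_2$.

**Corollary 4.4 (Dichotomy).** *Assume that $\liminf_{t\to\infty}\Phi(t)/t^p>0$ for some $p>2$. Let $\mathcal C$ be a class of connected graphs that is closed under subdividing edges and under contracting connected subgraphs, with parallel edges retained. Allow all edge lengths.*

1. *If $b(G)$ is bounded on $\mathcal C$, then $(\mathcal P_s(V),W_\Phi)$ always embeds in dimension polynomial in $n$ and $s$, with distortion $O(\min\{q_\Phi,\log s\})$.*
2. *Otherwise, there are $\varepsilon>0$ and arbitrarily large graphs in $\mathcal C$ on which, for some $s\le4n$, every embedding in dimension at most $\exp(n^\varepsilon)$ has distortion at least $n^\varepsilon$.*

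Cacti fall under the first case and series-parallel graphs under the second. The obstruction also occurs in the plane.

**Corollary 4.5 (Planar point clouds).** *For $p>2$, every map from $(\mathcal P_s(\mathbb R^2),W_p)$ into $E$ has distortion at least $c\,s^{(p-2)/(8p)}/\sqrt{pq_E}$.*

Both corollaries are proved in §A.6.

## 5. Examples

The table gives the distortion bounds up to absolute constants. Its last two rows are the costs used in the experiments of Le, Nguyen and Fukumizu (2024).

| $\Phi(t)$ | Trees, into a GST | Any graph, dimension $sn^{4b}$ | Lower bound, dimension $k\ge2$ |
|---|---|---|---|
| $t^p$ | $(\log n)^{1/p}$ | $\min\{p,\log s\}$ | $b^{1/2-1/p}/\sqrt{p\log k}$ |
| $e^t-t-1$ | $\log\log n$ | $\log s$ | $\sqrt{b/\log k}\,/\log b$ |
| $e^{t^2}-1$ | $\sqrt{\log\log n}$ | $\log s$ | $\sqrt{b/(\log k\log b)}$ |

The tree entries in the last two rows follow from Jensen's inequality $\mathbb Ee^{Y/a}\le(\mathbb Ee^Y)^{1/a}$, with $a$ of order $\log\ell$.

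## 6. Conclusion

For costs growing like $t^p$ with $p>2$, or faster, the largest bond decides whether OW on a graph class can be represented by a norm of polynomial dimension. On trees, that norm can be taken to be GST itself.

Several questions remain.

- Theorem 4.3 says nothing for $p\le2$.
- For fixed $p>2$ and a sufficiently large constant distortion, the logarithm of the required dimension lies between the orders $b^{1-2/p}$ and $b\log n+\log s$.
- We do not show that the norm in Theorem 4.2 can be evaluated efficiently.
- On trees, Dirac masses force distortion of order $(\log\log n)^{\min\{1/2,1/p\}}$ into $L^p$ for $1<p<\infty$ (Bourgain, 1986; Matoušek, 1999). We do not know whether $(\log n)^{1/p}$ is optimal.

## Appendix A. Detailed Proofs

### A.1. Proof for Theorem 3.1

**The inequality $\mathcal G_\Phi\le T_\Phi$.** For any coupling $\pi$,
$$\delta_r(v)\le\pi\big(x\in\Lambda_r(v),\,y\notin\Lambda(v)\big)+\pi\big(y\in\Lambda_r(v),\,x\notin\Lambda(v)\big).$$
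Let $a$ and $a'$ be the distances from $x$ and $y$ to their lowest common ancestor. Integrating in $v$ gives
$$H_r\le\int\big[(a-r)_++(a'-r)_+\big]d\pi\le\int(d-r)_+\,d\pi.$$
Now integrate against $\sigma_\Phi$.

**Reductions for the other inequality.** Both sides are weakly continuous in $(\mu,\nu)$. For $\mathcal G_\Phi$ this follows by dominated convergence: for fixed $r$ and almost every $v$, the boundaries of $\Lambda(v)$ and $\Lambda_r(v)$ carry no mass. Neither side changes under subdivision. We may therefore assume $\mu,\nu\in\mathcal P_s(V)$.

Define $\eta$ by $\eta(\Lambda(v))=\min\{\mu(\Lambda(v)),\nu(\Lambda(v))\}$. The minimum is superadditive, so $\eta\in\mathcal P_s(V)$. We will show that
$$T_{\Phi(\cdot/6)}(\mu,\eta)\le\iint\big(\mu(\Lambda_r(v))-\eta(\Lambda(v))\big)_+\,dv\,\sigma_\Phi(dr).\tag{1}$$
The integrand is unchanged if $\eta$ is replaced by $\nu$. Hence the right sides of (1) and of its analogue for $\nu$ add up to $\mathcal G_\Phi$. Gluing the two plans along $\eta$ and using convexity then proves the theorem.

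**A relay plan.** View $\mu$ as $s$ particles and $\eta$ as $s$ slots. Distances involving a particle are always measured from its original position. Process the nodes from the leaves to the root. At a node $v$:

1. The moving particles from the children of $v$ arrive, and the particles that originate at $v$ start to move.
2. Park $s\eta(\{v\})$ of them in the slots at $v$. This is possible, and leaves $s(\mu-\eta)(\Lambda(v))\ge0$ particles moving.
3. While there are a moving particle $x$ and a parked particle $y$ from $\Lambda(v)$ with $d(x,v)>2d(y,v)$, give the slot of $y$ to $x$ and set $y$ moving.

Step 3 terminates, because each swap lowers the total distance of the moving particles from $v$. After the root has been processed, all particles are parked.

A *run* is a period during which a particle moves. Let $a\le a'$ be the distances from the particle to the nodes where the run starts and ends.

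A parked particle is within $3a'$ of its slot, where $a'$ belongs to its latest run. This is clear after step 2. In a swap, the slot of $y$ is within $3d(y,v)$ of $y$ by induction. It is therefore within $d(x,v)+4d(y,v)\le3d(x,v)$ of $x$. Consequently,
$$s\,T_{\Phi(\cdot/6)}(\mu,\eta)\le\sum_{\rm runs}\Phi(a'/2).$$

Every run with $a>0$ starts in a swap, and that swap ends another run at a distance greater than $2a$. So $\sum\Phi(a/2)\le\frac12\sum\Phi(a'/2)$, and
$$\sum_{\rm runs}\Phi(a'/2)\le\sum_{\rm runs}\int_a^{a'}\Phi'(t/2)\,dt=\iint\#\{x\text{ moving through }v:\ d(x,v)\ge2r\}\,dv\,\sigma_\Phi(dr).$$

After step 3, we have $d(x,v)\le2d(y,v)$ for all moving $x$ and parked $y$ from $\Lambda(v)$. This persists as $v$ moves up an edge. Thus, if the count above is nonzero, all $s\eta(\Lambda(v))$ parked particles originate in $\Lambda_r(v)$. The count is then at most $s\mu(\Lambda_r(v))-s\eta(\Lambda(v))$. This proves (1). ∎

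### A.2. Proof for Theorem 3.3

We claim that for every $\Phi$, normalized or not,
$$T_{\Phi(\cdot/384)}\le\sum_{f\in\mathcal F}\int_0^1\Phi(|\Delta_f|)\,d\alpha\le\ell\,T_\Phi .\tag{2}$$
Let $S$ be the Luxemburg norm of $(\Delta_f)$ on the star. Applying (2) to $\Phi(\cdot/\theta)$ gives $S\le W_\Phi\le384\kappa_\Phi(\ell)S$. Since $S\le L\,\mathcal{GS}_\Phi(\widehat\mu,\widehat\nu)\le2S$, the inequalities of the theorem follow.

**Right side of (2).** Ignoring very short lengths at each scale is a standard way to limit overlap; compare Matoušek (1999).

Consider a point at distance $t>0$ from the nodes. For fixed $r$, the pieces are disjoint. A downward path of length $r$ has $\omega_r$-measure at least $r/2$, since each edge loses at most $r/(2n)$. Hence $f_{r,u}=r/2$ on $\Lambda_r(u)$, and $f_{r,u}$ varies only on $P_u$.

If $f_{r,u}$ has nonzero slope at our point, then $t\ge r/(4n)$. Also $t\le5r/2$, because $P_u$ has diameter at most $2r$ and meets a medium edge. At most $\log_2(10n)+1$ dyadic values of $r$ satisfy both conditions. Counting one edge slice as well, we get $\sum_f|f'|\le\ell$ almost everywhere.

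Therefore $\sum_f|f(x)-f(y)|\le\ell\,d(x,y)$, and each term is at most $d(x,y)$. Since $\Phi(t)/t$ is nondecreasing, $\sum_f\Phi(|f(x)-f(y)|)\le\ell\,\Phi(d(x,y))$. Now apply (Q1).

**Left side of (2).** Fix a dyadic $r$. For each $v$, apply (Q3) to the points of $U_r\cap\Lambda(v)$ at distance less than $r$ from $v$. Integrating in $v$ gives
$$H_{2r}\le r\sum_{u\in U_r}\delta_r(u).$$
If $u$ is active, (Q2) shows that $\delta_r(u)$ is at most the measure of $\{\alpha:|\Delta_{f_{r,u}}|\ge r/2\}$.

If $u$ is inactive, it lies in a long edge. We select segments of length $r/4$ in its piece.

- If the edge continues for at least $r/4$ below $u$, select the segment that starts at $u$.
- Otherwise, follow short edges downward from the lower end of this edge. Every other edge reached in this way is long, and starts at distance less than $3r/4$ from $u$. Select the top segment of each such edge.

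In both cases no selected segment lies below another, and every point of $\Lambda_r(u)$ lies below one of them.

Identify each edge $e$ with $[0,w_e]$ through $f_e$. By (Q2) and (Q3), $\delta_r(u)$ is at most the integral over $\alpha$ of the number of selected segments that lie between the two quantiles of their own edge slice. The segments selected for all $u$ have disjoint interiors. So, for a given $\alpha$, edge $e$ contributes at most $4|\Delta_{f_e}|/r$ segments in total, and none if $|\Delta_{f_e}|<r/4$.

Combining the active and inactive points,
$$H_{2r}\le4\sum_f\int|\Delta_f|\,\mathbf 1_{\{|\Delta_f|\ge r/4\}}\le8\sum_f\int(|\Delta_f|-r/8)_+ .$$
Given $\rho>0$, choose $r$ with $2r\le\rho<4r$. Then
$$H_\rho\le H_{2r}\le\sum_f\int(32|\Delta_f|-\rho)_+.$$
The same bound holds at $\rho=0$, since $H_0=\sum_e\int|\Delta_{f_e}|$. Integrating against $\sigma_\Phi$ gives $\mathcal G_\Phi\le\sum_f\int\Phi(32|\Delta_f|)$. Theorem 3.1 now gives (2).

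**Computation.** On nodes, $f_e$ takes two values, and $f_{r,u}$ is constant on each connected component of the graph of short edges. A component in $\Lambda(u)$ has a value below $r/2$ only if its incoming edge contains $u$, or is medium and meets $P_u$. There are $O(n\log n)$ such incidences in total.

The components at all scales form a laminar family: any two are nested or disjoint. Their masses, and all subtree masses, can therefore be computed in $O(n)$ operations. These masses determine every $Q_f\mu$, whose values can be sorted in advance. ∎

### A.3. Proof for Theorem 4.2

**Dimension.** A bond side $K$ is a component of $G-\partial K$, and $|\partial K|\le b$. As $\hat r$ increases through $\{0\}\cup2^{\mathbb Z}$, each value $\chi(d(x,y)/\hat r)$ changes at most twice. So each node $y$ gives at most $2n-1$ functions of $x$. Hence $|\mathcal D|\le n(2n^2)^b\le n^{4b}$. Each $Q_f\mu$ is determined by $s$ numbers.

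**The norm.** Take as unit ball the convex hull of the finitely many vectors $(F\mu'-F\nu')/W_\Phi(\mu',\nu')$ with $\mu'\ne\nu'$. Then $F$ is 1-Lipschitz. For a fixed pair $\mu\neq\nu$, we will construct a linear functional that certifies the lower bound.

**Step 1: moderating the growth.** Let $q=\min\{q_\Phi,1+\log_2s\}$. If $q=q_\Phi$, put $\varphi=\Phi$. Otherwise put
$$\varphi(t)=\inf_{0<\lambda\le1}\lambda^{-q}\big(\Phi(\lambda t)+\lambda t\big).$$
In both cases $\psi(t)=\varphi(t)/t$ is positive and nondecreasing, and $\varphi(t)/t^q$ is nonincreasing. Thus $\varphi$ is an increasing bijection of $[0,\infty)$, and
$$\varphi(t')-\varphi(t)\le q(t'-t)\psi(t')\quad(t<t'),\qquad\psi\big((1+1/q)t\big)\le3\psi(t).\tag{3}$$

Moreover,
$$\mathbb E\Phi(Z)\le1\ \Rightarrow\ \mathbb E\varphi(Z)\le2,\qquad\quad \mathbb E\Phi(Z)>1\ \Rightarrow\ \mathbb E\varphi(2Z)>1,\tag{4}$$
where in the second implication $Z$ is uniform on a list of $s$ values. The first implication follows from $\varphi(t)\le\Phi(t)+t$ and Jensen's inequality.

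The second is clear if $\varphi=\Phi$. Otherwise, separating $\lambda\ge\frac12$ from $\lambda<\frac12$ gives $\varphi(2t)\ge\min\{\Phi(t),2^qt\}$. If some value $t$ of $Z$ has $\Phi(t)>2^qt$, then $t>1$, and this value alone contributes more than $2^q/s=2$. If no value does, then $\varphi(2Z)\ge\Phi(Z)$.

**Step 2: a potential with a local scale.** This step uses Hopf–Lax regularization, and is a form of the familiar comparison between transport distances and dual Sobolev norms (see Peyre, 2018).

Let $R=100q$. Multiplying all lengths by a power of two leaves $\mathcal D$ unchanged, so we may assume $8R<W_\Phi(\mu,\nu)\le16R$. Every transport problem between $\mu$ and $\nu$ has an optimal plan that is a matching. By (4), the optimal value for the cost $\varphi(d/4R)$ exceeds 1. Duality gives functions $g_-,g_+$ on $V$ with
$$g_-(x)-g_+(y)\le\varphi\big(d(x,y)/4R\big),\qquad\int g_-\,d\mu-\int g_+\,d\nu>1.$$
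Put
$$\bar g_-(x)=\max_y\big[g_-(y)-\varphi(d(x,y)/R)\big],\qquad \bar g_+(x)=\min_y\big[g_+(y)+\varphi(d(x,y)/R)\big].$$
Let $\rho$ be the larger of the distances from $x$ to the two optimizers. Then
$$\bar g_+(x)-\bar g_-(x)\ge\varphi(\rho/R)-\varphi(\rho/2R)\ge\tfrac12\varphi(\rho/R).$$
Define $h=(\bar g_++\bar g_-)/2$, and define $r:V\to[0,\infty)$ by $\varphi(r)=2(\bar g_+-\bar g_-)$. Then $\rho\le R\,r(x)$. Also $g_-+\varphi(r)/4\le h\le g_+-\varphi(r)/4$, so
$$\int h\,d(\mu-\nu)>1+\frac14\int\varphi(r)\,d(\mu+\nu).\tag{5}$$

For $x\neq y$, write $d=d(x,y)$ and $r^*=\max\{r(x),r(y)\}$. Reusing the optimizer of one point at the other and applying (3),
$$|\bar g_\pm(x)-\bar g_\pm(y)|\le\frac d{100}\,\psi(r^*+d/R).\tag{6}$$
If $d\le r^*$, then (3) and (6) give $|\varphi(r(x))-\varphi(r(y))|\le0.12\,\varphi(r^*)$. Therefore
$$d\le r^*\quad\Longrightarrow\quad\varphi(r(x))\le2\varphi(r(y))\ \text{ and }\ r(x)\le2r(y).\tag{7}$$

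Let $\mathrm{Var}(x,y)$ be the total variation of $h$ along a shortest path from $x$ to $y$. We claim that
$$\mathrm{Var}(x,y)\le\begin{cases}0.06\,\varphi(r^*)&\text{if }d\le r^*,\\ 0.06\,\varphi(3d)&\text{if }d>r^*.\end{cases}\tag{8}$$
In the first case, (7) bounds $r$ along the path by $\tilde r=\varphi^{-1}(2\varphi(r^*))$. By (3) and (6), the slope of $h$ on each edge of the path is at most $0.03\,\psi(\tilde r)\le0.06\,\varphi(r^*)/r^*$. In the second case, (7) bounds $r$ along the path by $2d$, so the slope is at most $0.01\,\psi(3d)$.

**Step 3: decomposition into bonds.** We use a version of the classical decomposition of cuts into bonds. There is a finite laminar family of bond sides $K$, with repetitions allowed, and there are weights $a_K>0$ and signs $\epsilon_K$, such that
$$h=h(z_0)+\sum_K\epsilon_Ka_K\mathbf 1_K,\qquad\sum_{K\text{ separating }x,y}a_K=|h(x)-h(y)|\ \text{ for each edge }xy.\tag{9}$$

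To prove this, take a level $t$ in each gap between consecutive values of $h$, with weight equal to the length of the gap. Take each component $U$ of $\{h>t\}$, and each component $Y$ of $G-U$. The complement of $Y$ is connected, so $Y$ defines a bond. We have $\mathbf 1_U=1-\sum_Y\mathbf 1_Y$, and these bonds partition the edges that cross level $t$. Let $K$ be the side that avoids $z_0$. This gives (9).

For laminarity, consider two pairs $(U,Y)$ and $(U',Y')$. The sets $U$ and $U'$ are nested or disjoint.

- If $U'\subset U$, then $Y$ is connected and avoids $U'$.
- If they are disjoint, then $U'$ lies in $Y$ or avoids $Y$. So one of the connected sets $Y$ and $V\setminus Y$ avoids $U'$.

In either case, one side of the first bond is contained in $Y'$ or disjoint from it. So the two bonds do not cross, and their sides avoiding $z_0$ are nested or disjoint.

By (9), the sets that separate any two nodes $x,y$ have total weight at most $\mathrm{Var}(x,y)$.

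**Step 4: ramps.** Let $f_K\in\mathcal D$ be the ramp in which $\hat r(y)$ is $r(y)$ rounded down to $\{0\}\cup2^{\mathbb Z}$. The *collar* of $K$ is the set $\{x\in K:f_K(x)<1\}$.

Fix $x$. The sets whose collars contain $x$ are nested. The largest of them has a boundary node $y$ with $d(x,y)<r(y)$, and all of them separate $x$ from $y$. By (7) and (8),
$$\sum_{K:\ x\in\mathrm{collar}(K)}a_K\le\tfrac14\varphi(r(x)).\tag{10}$$
Let $\delta_K=\delta(\{f_K\ge1\},\{f_K>0\})$. Then
$$\delta_K\ge\epsilon_K(\mu-\nu)(K)-(\mu+\nu)(\mathrm{collar}(K)).$$
By (5), (9) and (10), we obtain $M:=\sum_Ka_K\delta_K>1$.

Next we show that for all $x\ne x'$ and $\tau>0$, with $d=d(x,x')$,
$$\sum_Ka_K\big(|f_K(x)-f_K(x')|-\tau\big)_+\le\tau\,\varphi(16d/\tau).\tag{11}$$
Let $r^*=\max\{r(x),r(x')\}$. A set $K$ contributes only if it separates the two nodes or has one of them in its collar.

Suppose $d>r^*$. By (8) and (10), the contributing sets weigh at most $\varphi(3d)$. The left side of (11) is then at most $\varphi(3d)(1-\tau)_+\le\tau\varphi(3d/\tau)$.

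Suppose $d\le r^*$. Then the contributing sets weigh at most $\varphi(r^*)$. Consider one of them, say with $f_K(x)<f_K(x')$.

- If $x\in K$, the node $y$ that attains the minimum in $f_K(x)$ has $d(x,y)<r(y)$. Two uses of (7) give $\hat r(y)\ge r^*/8$.
- If $x\notin K$, a shortest path from $x'$ to $x$ contains a node $y\in\partial K$. By (7), $\hat r(y)\ge r^*/4$.

Since $\chi$ is 2-Lipschitz and $\chi(0)=0$, both cases give $f_K(x')-f_K(x)\le16d/r^*$. So the left side of (11) is at most $\varphi(r^*)(16d/r^*-\tau)_+$. This vanishes unless $r^*<16d/\tau$, and in that case it is at most $16d\,\psi(16d/\tau)$. This proves (11).

**Step 5: the functional.** Let $\theta_K(\alpha)$ equal $\Delta_{f_K}(\alpha)$ where this is $\pm1$, and equal $0$ elsewhere. By (Q2), $\int|\theta_K|=\delta_K$. For a feature vector $\zeta=(\zeta_f)$, define
$$\mathcal L(\zeta)=\sum_Ka_K\int_0^1\theta_K\,\zeta_{f_K}\,d\alpha.$$
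Then $\mathcal L(F\mu-F\nu)=M$.

Take any $\mu'\ne\nu'$. Let $w=W_\Phi(\mu',\nu')$, let $\pi$ be a coupling with $\int\Phi(d/w)\,d\pi\le1$, and put $\tau=16w$. By (Q1), (11) and (4),
$$|\mathcal L(F\mu'-F\nu')|\le\tau M+\sum_Ka_K\int\big(|Q_{f_K}\mu'-Q_{f_K}\nu'|-\tau\big)_+\le\tau M+\tau\!\int\!\varphi(d/w)\,d\pi\le48Mw.$$
So $\mathcal L$ has norm at most $48M$. Hence
$$\|F\mu-F\nu\|\ge\frac1{48}\ge\frac{W_\Phi(\mu,\nu)}{768R}.\qquad∎$$

### A.4. An inequality on a flat torus

The use of Fourier analysis on flat tori follows Khot and Naor (2006). Passing from Hilbert space to low-dimensional norms through John's theorem and spectral decay is as in Naor (2017).

Let $m\ge2$, let $\Gamma=\{v\in\mathbb Z^m:\sum v_i\in m\mathbb Z\}$, and let $\Omega=\mathbb R^m/\Gamma$ with its Haar probability measure. Put $Z=g+g_0(1,\dots,1)$, where $g\in\mathbb R^m$ and $g_0\in\mathbb R$ are independent standard Gaussians.

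**Lemma A.1.** *Let $F:\Omega\to E$ be bounded and measurable. Suppose that $\mathbb E\|F(x+\sqrt tZ)-F(x)\|\le B\sqrt t$ for all $x$ and all $t\ge1/m$. Then*
$$\int_\Omega\|F(x+e_1)-F(x)\|\,dx\le CB\sqrt{q_E/m}.$$

*Proof.* The characters of $\Omega$ are $e^{2\pi i\langle\lambda,x\rangle}$, where all the $\lambda_i$ have a common residue $\xi\in(-\frac12,\frac12]\cap\frac1m\mathbb Z$ modulo 1. In particular, $\sum\lambda_i$ is an integer.

If $\xi\ge0$, then $(\lambda_i-\xi)(\lambda_i-\xi+1)\ge0$, which reads $\lambda_i^2+(1-2\xi)\lambda_i\ge\xi(1-\xi)$. Summing over $i$, and treating $\xi<0$ by symmetry, we get
$$|\lambda|^2+\Big(\sum\lambda_i\Big)^2\ge|\lambda|^2+\Big|\sum\lambda_i\Big|\ge\frac{m|\xi|}2.$$
Thus the operator $P_tF(x)=\mathbb EF(x+\sqrt tZ)$ has a positive multiplier that is at most $e^{-\pi^2tm|\xi|}$. The shift $SF(x)=F(x+e_1)$ has multiplier $e^{2\pi i\xi}$.

For a periodic function $u(\xi)=\sum_jc_je^{2\pi ij\xi}$, put $u[S]=\sum c_jS^j$ and $\|u\|_A=\sum|c_j|$. The operator $u[S]$ has norm at most $\|u\|_A$ on every $L^q(\Omega;E)$.

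Fix a smooth even function $\beta$ that equals 1 on $[-\frac18,\frac18]$ and is supported in $[-\frac14,\frac14]$. Let $\beta_{-1}=1$. For $j\ge0$, let $\beta_j(\xi)=\beta(2^j\xi)$ on $(-\frac12,\frac12]$, extended periodically, and put $u_j=(1-e^{2\pi i\xi})(\beta_{j-1}-\beta_j)$. Carlson's inequality $\|u\|_A\le C(\|u\|_2+\|u\|_2^{1/2}\|u'\|_2^{1/2})$ gives
$$\|\beta_j\|_A\le C,\qquad\|u_j\|_A\le C2^{-j}.$$
With $F_j=u_j[S]F$, we have $F-SF=\sum_{j\ge0}F_j$, a finite sum. Also $\beta_{j+1}[S]F_j=0$, because $u_j\beta_{j+1}=0$.

Let $R_j=P_t(1-\beta_{j+1}[S])$. On scalar functions, it has norm at most $C$ on $L^\infty$, and at most $C\exp(-\pi^2tm2^{-j-4})$ on $L^2$. Take $t=t_j=C_1q_E2^j/m$, with $C_1$ a large absolute constant. Then $R_j$ has norm at most $\frac12$ on the following space $X$.

- If $\dim E=k$, take $X=L^2(\Omega;E)$. By John's theorem, the norm of $E$ is within a factor $\sqrt k$ of a Euclidean norm.
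- If $E=L^q$, take $X=L^q(\Omega;E)$, and use the Riesz–Thorin and Fubini theorems.

Since $P_{t_j}F_j=R_jF_j$ and all these operators commute,
$$\|F_j\|_X\le2\|F_j-P_{t_j}F_j\|_X\le C2^{-j}\|F-P_{t_j}F\|_X\le CB\,2^{-j/2}\sqrt{q_E/m}.$$
Summing over $j$ proves the lemma. ∎

### A.5. Proof for Theorem 4.3

Let $m=b-1$. By decreasing $c$, we may assume $m\ge64$.

**A torus of measures.** Let $\Theta$ consist of two poles joined by unit segments numbered $0,\dots,m$, which we call channels. Positions on a channel run from 0 at the left pole to 1 at the right pole.

For $x\in\mathbb R^m$, put $x_0=-\frac1m\sum_{i\ge1}x_i$. With braces denoting fractional parts, put
$$J(x)=\sum_{i\ge1}\{x_i\}+m\{x_0\}.$$
This is an integer in $[0,2m)$. Let $\mu_x$ be the uniform measure on the following $s=4m$ particles:

- one at position $\{x_i\}$ of channel $i$, for each $i\ge1$;
- $m$ at position $\{x_0\}$ of channel 0;
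- $J(x)$ at the left pole, and $2m-J(x)$ at the right pole.

The measure $\mu_x$ depends only on the class of $x$ in $\Omega$. It is also continuous in $x$: when a fractional part jumps from 1 to 0, the change in $J$ compensates exactly.

Let $x$ move along a line with velocity $v$. Between jumps, the particles move with speeds $|v_i|$, $|\frac1m\sum v_i|$ or 0. Jensen's inequality and the triangle inequality give
$$W_\Phi(\mu_x,\mu_y)\le\|x-y\|_\Phi,\tag{12}$$
where the norm is taken for the uniform probability on the $m$ coordinates.

**Placing the torus in the graph.** Let $M=\lceil\sqrt b\rceil$. Give the edges of the subdivided bond length $1/M$. Give all other edges lengths so small that each side of the bond has diameter at most $1/M$.

Identify the subdivided bond edges with the channels. Round each channel particle to the nearest node, and place the pole particles at one fixed node on each side. Call the resulting measure $\tilde\mu_x$. This increases distances by at most $3/M$, so
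$$W_\Phi(\tilde\mu_x,\tilde\mu_y)\le\|x-y\|_\Phi+3/\sqrt m.\tag{13}$$

**One turn transfers one particle.** Suppose $\{x_0\}\ge1/m$, which holds with probability $1-1/m$. Passing from $x$ to $x+e_1$ moves the particles of channel 0 by $1/m$, and transfers one particle from the left pole to the right pole. Nothing else changes.

Cut each channel at $\frac14$ if its occupied position in $\mu_x$ is at least $\frac12$, and at $\frac34$ otherwise. All atoms of $\tilde\mu_x$ and $\tilde\mu_{x+e_1}$ are at distance at least $\frac18$ from the cuts. The two measures give masses differing by $1/s$ to the right of the cuts. So every coupling moves mass at least $1/s$ through distance at least $\frac14$, and
$$W_\Phi(\tilde\mu_x,\tilde\mu_{x+e_1})\ge\frac1{4\Phi^{-1}(4m)}\ge\frac1{16\,\Phi^{-1}(b)}.\tag{14}$$

**Conclusion.** Let $F$ have distortion $D$. We have $\mathbb E\|Z\|_\Phi\le\gamma+1\le C\gamma$. By (13), the map $x\mapsto F\tilde\mu_x$ satisfies the hypothesis of Lemma A.1 with $B=CD\gamma$. The lemma and (14) give
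$$\frac c{\Phi^{-1}(b)}\le D\gamma\sqrt{q_E/m}.\qquad∎$$

### A.6. Proofs for Corollaries 4.4 and 4.5

**Corollary 4.4.** The first case is Theorem 4.2. In the second case, contract both sides of a large bond and subdivide as in Theorem 4.3. The resulting graph lies in $\mathcal C$ and has $n\asymp b^{3/2}$ nodes. In dimension $k$, the distortion is at least a positive multiple, depending on $\Phi$, of
$$\frac{b^{1/2-1/p}}{\sqrt{\log b\,\log(ek)}}.$$
For small $\varepsilon$, large $b$ and $k\le\exp(n^\varepsilon)$, this exceeds $n^\varepsilon$. ∎

**Corollary 4.5.** We may assume that $s$ is large. Let $m=\lfloor(s/20)^{1/4}\rfloor$. Draw channel $i$ as $[0,1]\times\{i\}$, and place the pole particles at $(0,0)$ and $(1,0)$.

On each of the two wires $\{0\}\times[0,m]$ and $\{1\}\times[0,m]$, mark sites with spacing $m^{-2}$, and put $4m$ relay particles at each site. The total number of particles is $4m+8m(m^3+1)\le s$. Put the remaining ones at $(0,0)$. Call this cloud $\nu_x$, and write $d_p=s^{1/p}W_p$ for the unnormalized matching distance.

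Take an optimal matching between $\mu_x$ and $\mu_y$ on $\Theta$. Each of its $4m$ shortest paths lifts to a planar path with the same horizontal length and at most one vertical segment on each wire. Reserve for each path its own relay particle at every site.

Along a vertical segment, the arriving particle stops, each relay moves to the next site, and the last relay continues the journey. The $p$-th powers of the horizontal pieces sum to at most the $p$-th power of the original length. The vertical moves contribute at most $4m\cdot2m^3\cdot m^{-2p}\le8m^{1-p/2}$, because $p\ge2$. By (12),
$$d_p(\nu_x,\nu_y)\le Cm^{1/p}\big(\|x-y\|_\Phi+m^{-1/2}\big),\qquad\text{where }\Phi(t)=t^p.$$

The cuts of §A.5, with each wire assigned to its own side, again split the atoms into two groups at distance at least $\frac14$. Hence $d_p(\nu_x,\nu_{x+e_1})\ge\frac14$ whenever $\{x_0\}\ge1/m$.

For an embedding with distortion $D$, apply Lemma A.1 with $B=CD\sqrt p\,m^{1/p}$. This gives $D\ge c\,m^{1/2-1/p}/\sqrt{pq_E}$, which is the claimed bound. ∎
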